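\documentclass[12pt,authoryear]{elsarticle}
\makeatletter
\let\ps@pprintTitle\ps@plain
\makeatother
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcE}{\mathcal{E}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dt}{\Delta t}

\begin{document}
\begin{frontmatter}

\title{A Short Proof of $q$-Gaussian Optimality\\
for Exploratory Control with Latent Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Donnelly and Jaimungal proved that, when exploration in a latent factor model is rewarded by Tsallis entropy, the optimal action distribution is a $q$-Gaussian centered at the standard optimal feedback. We give a short proof of their theorem, in discrete and continuous time and for every $q>1/3$. In each setting an exact identity splits the performance of an arbitrary control into a standard term and a static cost, and one tangent-line inequality minimizes that cost. Neither a Bellman equation for the exploratory problem nor variational calculus is needed. The argument also gives uniqueness, frees the continuous-time value formula from Markov and smoothness assumptions, and corrects a sign in that formula at $q=1$.
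\end{abstract}

\end{frontmatter}

\section{Introduction}

A reinforcement learning agent who always takes the action that her model recommends collects little evidence about the alternatives. Exploratory control addresses this by letting her choose a distribution of actions and paying her for its entropy. For linear-quadratic problems with Shannon entropy, \cite{wang2020} show that the best distribution is Gaussian.

\cite{dj2024} use instead the entropy of \cite{tsallis1988}, with index $q>1/3$, and allow the drift of the state to be unobserved. Their main theorem consists of their Propositions~1 and~3.\footnote{Numbers and formulas from that paper refer to its arXiv version.} It states that the optimal distribution is a $q$-Gaussian centered at the standard optimal feedback, in both discrete and continuous time, and that in continuous time exploration shifts the value by an explicit deterministic amount. Their proof applies dynamic programming to the distribution-valued problem, with a quadratic ansatz in discrete time and an exploratory Hamilton--Jacobi--Bellman (HJB) equation in continuous time. The maximizing density is found through a Gateaux derivative and Karush--Kuhn--Tucker multipliers, and the maximum through tabulated integrals.

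We know of no other proof of the full theorem. The closest later results, which concern fully observed systems in discrete time, also go through a Bellman equation. \cite{hashizume2024} treat noiseless linear dynamics for $1<q\le2$ in the present convention (see also \cite{zhang2025} for multiplicative noise), and \cite{zhu2026} verify the Gaussian policy at $q=1$ by the nonnegativity of relative entropy.

Here we evaluate the performance of every control before optimizing. In continuous time the state depends only on the mean of the action distribution. The exploratory reward is therefore, path by path, the standard reward of the mean less a static cost, and this observation replaces the exploratory HJB equation altogether. In discrete time a telescoping sum produces the same static cost. Conditioning after the action has been drawn reduces the probabilistic work there to a single martingale difference. One inequality then settles both settings and all three ranges of $q$.

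The tools are classical. The extremal property of $q$-Gaussians, and its proof by a convexity (Bregman) inequality, are known in information theory \citep{costa2003,johnson2007,bercher2008} and in nonlinear diffusion \citep{delpino2002}; see \cite{martins2022} for closed forms of the variance and entropy. We reprove what we use, and obtain the constant by a dilation argument of the kind in \cite{derrick1964}. Summing completed squares is a standard method in linear-quadratic control \citep{astrom1970}. The mean and the spread of a policy are separated within an HJB equation by \cite{han2022}, and within a static problem by \cite{hu2026}. Finally, \citet[Section~5.1]{dj2024} note, as a consequence of their solution, that the optimal exploratory and standard states coincide in continuous time. Our contribution is to make this separation at the outset and for all controls, after which very little remains to be proved.

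Section~\ref{sec:discrete} contains the discrete-time model, the static inequality and the first half of the theorem. Section~\ref{sec:continuous} contains the continuous-time half, and Section~\ref{sec:conclusions} closes the paper. The appendix gives all proofs, none of which uses a result of \cite{dj2024}.

\section{Discrete-Time Model}\label{sec:discrete}

We recall the model of \cite{dj2024}, beginning with the problem without exploration. The parameters $\lambda>0$ and $q>1/3$ are fixed throughout.

\subsection{Standard Control Model}

Let $\dt=T/N$, and let $Y_n=Y_0+\sum_{i<n}A_i\,\dt+M_n$ with $Y_0$ constant. The latent processes $A$ and $M$ are square integrable and adapted to a filtration in which $M$ is a martingale with $M_0=0$. The agent observes only $\mcF_n=\sigma(Y_0,\dots,Y_n)$. With $\Delta Y_n=Y_{n+1}-Y_n$ and $\widehat A_n=\E[A_n\,|\,\mcF_n]$, the tower property gives $\E[\Delta Y_n\,|\,\mcF_n]=\widehat A_n\,\dt$.

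A sequence of actions $\nu$ determines the state and the remaining reward by
\begin{align*}
X_{n+1}&=X_n+\gamma_n\,\nu_n\,\dt+\Delta Y_n\,, & X_0&=Y_0\,,\\
R^\nu_k&=-B\,X_N^2+\sum_{n=k}^{N-1}r_n(X_n,\nu_n)\,\dt\,, & r_n(x,\nu)&=D_n\,x\,\nu-C_n\,x^2-K_n\,\nu^2\,,
\end{align*}
where $B,C_n,D_n,K_n,\gamma_n$ are constants. Standard controls are $\mcF$-adapted and square integrable. The value $H^{(0)}_k$ is the essential supremum of $\E[R^\nu_k\,|\,\mcF_k]$ over the actions from time $k$ on, for a given current state $X_k$.

The solution involves the backward stochastic difference equation
\begin{equation}\label{eqn:h}
h^{(1)}_n=\ell_n+\frac{\gamma_n\,b_n\,\ell_n}{2\,Q_n}\,\dt\,,\qquad
h^{(2)}_n=h^{(2)}_{n+1}-C_n\,\dt+\frac{b_n^2}{4\,Q_n}\,\dt\,,
\end{equation}
with $h^{(1)}_N=0$ and $h^{(2)}_N=-B$, where
\[
Q_n=K_n-h^{(2)}_{n+1}\gamma_n^2\,\dt\,,\quad
b_n=2\,h^{(2)}_{n+1}\gamma_n+D_n\,,\quad
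\ell_n=\E[h^{(1)}_{n+1}\,|\,\mcF_n]+2\,h^{(2)}_{n+1}\widehat A_n\,\dt\,.
\]
As in the original theorem, we assume $Q_n>0$ for all $n$. By backward induction, $h^{(2)}$ is deterministic, while $h^{(1)}$ and $\ell$ are $\mcF$-adapted and square integrable. Along any state process we write
\begin{equation}\label{eqn:mu}
\mu_n=\frac{\gamma_n\,\ell_n+b_n\,X_n}{2\,Q_n}\,.
\end{equation}

\subsection{Control Model with Exploration}

Let $u_0,\dots,u_{N-1}$ be independent uniform variables on $(0,1)$, independent of $(A,M)$, and put $\mcF^u_n=\mcF_n\vee\sigma(u_i:i<n)$. An exploratory control $\pi$ is a sequence of $\mcF^u_n$-measurable probability densities $\pi_n$ on $\R$. The action $\nu^\pi_n$ is the $u_n$-quantile of $\pi_n$, so its conditional density given $\mcF^u_n$ is $\pi_n$. The control is admissible if these actions are square integrable. Its performance from time $k$ is
\[
J^\pi_k=\E\Bigl[R^{\nu^\pi}_k+\lambda\sum_{n=k}^{N-1}S_q[\pi_n]\,\dt\Bigm|\mcF^u_k\Bigr]\,,\qquad
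S_q[f]=\begin{cases}
\dfrac{1-\int f^q}{q-1}\,, & q\ne1\,,\\[0.8em]
-\int f\log f\,, & q=1\,,
\end{cases}
\]
and $H^{(\lambda)}_k$ is the corresponding essential supremum.

\subsection{Optimal Exploratory Control}

For $q\neq1$ put $a=1/(q-1)$ and $\epsilon=\operatorname{sign}(q-1)$. Given $Q>0$, the centered $q$-Gaussian is
\begin{equation}\label{eqn:p}
p_Q(z)=\begin{cases}
\Bigl(\dfrac{|q-1|}{\lambda\,q}\Bigr)^{a}\,\bigl(\psi_Q-\epsilon\,Q\,z^2\bigr)_+^{a}\,, & q\ne1\,,\\[1em]
\sqrt{Q/(\pi\lambda)}\;e^{-Q z^2/\lambda}\,, & q=1\,,
\end{cases}
\end{equation}
where
\[
\psi_Q=\biggl[\frac{\sqrt Q}{\beta}\Bigl(\frac{\lambda\,q}{|q-1|}\Bigr)^{a}\biggr]^{\frac{1}{a+1/2}},\qquad
\beta=\begin{cases}
\sqrt\pi\;\Gamma(a+1)/\Gamma(a+\frac32)\,, & q>1\,,\\[0.3em]
\sqrt\pi\;\Gamma(-a-\frac12)/\Gamma(-a)\,, & q<1\,.
\end{cases}
\]
These are the densities of \cite{dj2024}, whose scale parameter is $\varsigma^2=\lambda/(2Q)$. We also set
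\begin{equation}\label{eqn:alpha}
\alpha_q(Q)=\begin{cases}
-\dfrac{\lambda}{q-1}+\epsilon\,\dfrac{q+1}{3q-1}\,\psi_Q\,, & q\ne1\,,\\[0.8em]
-\lambda\log\sqrt{\pi\lambda/Q}\,, & q=1\,.
\end{cases}
\end{equation}

\begin{lemma}[Static cost of exploration]\label{lem:static}
The function $p_Q$ is a probability density whose variance is finite and continuous in $Q$. For every $m\in\R$ and every density $f$ with finite second moment, $S_q[f]$ is well defined in $[-\infty,\infty)$ and
\[
\mcE_Q(f;m):=Q\int(\nu-m)^2f(\nu)\,d\nu-\lambda\,S_q[f]\;\ge\;\alpha_q(Q)\,,
\]
with equality if and only if $f=p_Q(\cdot-m)$ almost everywhere.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:static}.
\end{proof}

In particular, the entropy of an admissible control is bounded above by an integrable variable. Its performance is thus well defined, possibly as $-\infty$.

\begin{proposition}[Optimal exploration in discrete time]\label{prop:discrete}
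Assume $Q_n>0$ for all $n$. The unique optimal exploratory control is
\begin{equation}\label{eqn:pistar}
\pi^*_n(\nu)=p_{Q_n}(\nu-\mu_n)\,,
\end{equation}
where $\mu_n$ is given by \eqref{eqn:mu} along the state controlled by $\pi^*$. The optimal standard control is the feedback $\nu_n=\mu_n$. Both rules are optimal from every time $k$, and for the same current state
\[
H^{(\lambda)}_k=H^{(0)}_k-\sum_{n=k}^{N-1}\alpha_q(Q_n)\,\dt\,.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:discrete}.
\end{proof}

The proof shows that each action, however it is chosen, costs $Q_n(\nu_n-\mu_n)^2\,\dt$ in expected reward. Past exploration moves the center $\mu_n$, but the minimum in Lemma~\ref{lem:static} does not depend on the center. The costs of all periods can therefore be minimized simultaneously.

\section{Continuous-Time Model}\label{sec:continuous}

The terminal reward is now a general function, so the standard problem need not have an explicit solution. We compare the two problems directly.

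\subsection{Standard Control Model}

Let $dY_t=A_t\,dt+\sigma\,dW_t$, where $Y_0$ and $\sigma>0$ are constants, $W$ is a Brownian motion independent of $A$, and $\E\int_0^TA_t^2\,dt<\infty$. Let $\mcF$ be the augmented filtration of $Y$. The set $\mcA$ of standard controls consists of the $\mcF$-progressive processes $\nu$ with $\E\int_0^T\nu_t^2\,dt<\infty$. The state and the remaining reward are
\[
X^\nu_t=Y_t+\int_0^t\gamma_s\,\nu_s\,ds\,,\qquad
R^\nu_t=g(X^\nu_T)+\int_t^Tr_s(X^\nu_s,\nu_s)\,ds\,,
\]
where $r_t(x,\nu)=D_t\,x\,\nu-C_t\,x^2-K_t\,\nu^2$. The coefficients $C,D,K,\gamma$ are deterministic and continuous, with $K>0$. So that the criterion makes sense, $g$ is Borel and $\E[g(X^\nu_T)_+]<\infty$ for $\nu\in\mcA$. The value $H^{(0)}_t$ is the essential supremum of $\E[R^\nu_t\,|\,\mcF_t]$ over the actions from time $t$ on, for a given current state.

\cite{dj2024} work under further assumptions, which we call the \emph{Markov setting}. Write $\widehat A_t=\E[A_t\,|\,\mcF_t]$ and $dY_t=\widehat A_t\,dt+\sigma\,d\widehat W_t$, where $\widehat W$ is the innovation Brownian motion. They assume that $\widehat A$ solves an SDE driven by $\widehat W$ whose coefficients are functions of $(t,\widehat A_t)$, and that $H^{(0)}_t=H^{(0)}(t,X_t,\widehat A_t)$ for a classical solution of
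\begin{equation}\label{eqn:HJB}
(\partial_t+\mathcal L)H^{(0)}-C_t\,x^2+K_t\,\mu^2=0\,,\qquad H^{(0)}(T,x,\widehat A)=g(x)\,.
\end{equation}
Here $\mathcal L$ is the generator of $(Y,\widehat A)$, acting in the variables $(x,\widehat A)$, and
\begin{equation}\label{eqn:feedback}
\mu(t,x,\widehat A)=\frac{\gamma_t\,\partial_xH^{(0)}(t,x,\widehat A)+D_t\,x}{2\,K_t}\,.
\end{equation}
An optimal standard control is then unique and is generated by the feedback \eqref{eqn:feedback}. This textbook fact is part of their setup; for completeness we derive it in Appendix~\ref{app:feedback}.

\subsection{Control Model with Exploration}

The set $\mcA^r$ of exploratory controls consists of the $\mcF$-progressive families of densities $\pi_t$ with $\E\int_0^T\!\int\nu^2\,\pi_t(\nu)\,d\nu\,dt<\infty$. The drift and the running reward are averaged over $\pi_t$:
\begin{align*}
X^\pi_t&=Y_t+\int_0^t\!\int\gamma_s\,\nu\,\pi_s(\nu)\,d\nu\,ds\,,\\
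R^\pi_t&=g(X^\pi_T)+\int_t^T\Bigl(\int r_s(X^\pi_s,\nu)\,\pi_s(\nu)\,d\nu+\lambda\,S_q[\pi_s]\Bigr)\,ds\,.
\end{align*}
The value $H^{(\lambda)}_t$ is the essential supremum of $\E[R^\pi_t\,|\,\mcF_t]$, again for a given current state.

\begin{proposition}[Optimal exploration in continuous time]\label{prop:continuous}
For the same current state,
\begin{equation}\label{eqn:value}
H^{(\lambda)}_t=H^{(0)}_t-\int_t^T\alpha_q(K_s)\,ds\,.
\end{equation}
If $H^{(0)}_0$ is finite, then $\pi$ is optimal if and only if $\pi_t=p_{K_t}(\cdot-\nu^*_t)$, $dt\otimes d\P$-a.e., for some optimal standard control $\nu^*$, and in that case $X^\pi=X^{\nu^*}$. In particular, in the Markov setting, if the standard problem has an optimal control, then the unique optimal exploratory control is
\begin{equation}\label{eqn:pistar_cont}
\pi^*_t(\nu)=p_{K_t}(\nu-\mu_t)\,,\qquad
\mu_t=\frac{\gamma_t\,\partial_xH^{(0)}(t,X^{\pi^*}_t,\widehat A_t)+D_t\,X^{\pi^*}_t}{2\,K_t}\,.
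\end{equation}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:continuous}.
\end{proof}

The existence of a standard optimizer is also presupposed by \citet[Section~4.1]{dj2024}. Nothing is lost by it, since the proposition shows it to be equivalent to the existence of an exploratory optimizer. The Markov setting serves only to write the center in feedback form.

Formulas \eqref{eqn:value} and \eqref{eqn:pistar_cont} agree with their Proposition~3, except that $\alpha_1$ is printed there with the opposite sign. The sign in \eqref{eqn:alpha} can be checked by taking $g=C=D=0$ and $K$ constant. Then $H^{(0)}=0$, while the centered Gaussian of variance $\lambda/(2K)$ earns $-\frac\lambda2+\frac\lambda2\log(\pi e\lambda/K)=\lambda\log\sqrt{\pi\lambda/K}$ per unit time. When $\pi\lambda>K$, this exceeds the optimal value that the opposite sign would give.

\section{Conclusions}\label{sec:conclusions}

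Both halves of the theorem of \cite{dj2024} follow from one static inequality, once the performance of a general control is written as in \eqref{eqn:split_discrete} or \eqref{eqn:split_continuous} below. These identities also account for the difference between the two solutions. In discrete time the sampled action moves the state, so the spread of the policy is charged at the rate $K_n-h^{(2)}_{n+1}\gamma_n^2\,\dt$. In continuous time only the mean moves the state, and the rate is $K_t$. Neither identity uses the form of $S_q$, so for another translation-invariant exploration reward only Lemma~\ref{lem:static} has to be replaced.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

\subsection{Proof of Lemma~\ref{lem:static}}\label{app:static}

By translation we may take $m=0$, and we drop the subscript $Q$. For $q\ne1$, Euler's beta integral gives $\int(1-\epsilon x^2)_+^a\,dx=\beta$, so the substitution $z=x\sqrt{\psi/Q}$ shows that $\int p=1$. When $q<1$, both $z^2p$ and $p^q$ decay like $|z|^{-2q/(1-q)}$, which is integrable at infinity because $q>1/3$. Thus $p$ has finite variance and entropy in every case.

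Let $\varphi(s)=s^q/(q-1)$, or $\varphi(s)=s\log s$ if $q=1$. This function is strictly convex on $[0,\infty)$, and $-S_q[f]=\int\varphi(f)$ up to an additive constant. By \eqref{eqn:p} there is a constant $c$, equal to $\epsilon\psi$ if $q\ne1$, such that
\begin{equation}\label{eqn:slope}
\lambda\,\varphi'(p(z))=c-Q\,z^2\qquad\text{wherever }p(z)>0\,.
\end{equation}
Where $p(z)=0$, which requires $q>1$, we have $\lambda\,\varphi'(0)=0\ge c-Qz^2$ and $f-p\ge0$. Hence, at every $z$,
\[
\lambda\,\varphi(f)-\lambda\,\varphi(p)\;\ge\;\lambda\,\varphi'(p)\,(f-p)\;\ge\;(c-Q\,z^2)\,(f-p)\,,
\]
and the first inequality is strict where $f\ne p$. The right side is integrable, so $S_q[f]$ is well defined in $[-\infty,\infty)$. Integrating, and using $\int(f-p)=0$, gives $\mcE(f;0)\ge\mcE(p;0)$, with equality exactly when $f=p$ a.e.

It remains to evaluate $\mcE(p;0)$. If $q=1$, then $Qz^2+\lambda\log p$ is the constant $\alpha_1(Q)$, and the variance is $\lambda/(2Q)$. If $q\ne1$, put $U=Q\int z^2p$ and $I=\lambda\int p^q$. The density $\theta\,p(\theta z)$, $\theta>0$, has cost $U\theta^{-2}+(I\theta^{q-1}-\lambda)/(q-1)$. This is least at $\theta=1$, so $I=2U$. Integrating \eqref{eqn:slope} against $p$ gives $qI/(q-1)=\epsilon\psi-U$. Therefore
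\[
U=\frac{q-1}{3q-1}\,\epsilon\,\psi\,,\qquad
\mcE(p;0)=\frac{(q+1)\,U-\lambda}{q-1}=\alpha_q(Q)\,,
\]
and the variance $U/Q$ is continuous in $Q$. \qed

\subsection{Proof of Proposition~\ref{prop:discrete}}\label{app:discrete}

Let $\nu$ be the actions of any admissible control, standard or exploratory, and put
\[
V_n=h^{(1)}_nX_n+h^{(2)}_nX_n^2\,,\qquad
Z_n=X_n+\gamma_n\,\nu_n\,\dt\,,\qquad
L_n=h^{(1)}_{n+1}+2\,h^{(2)}_{n+1}\,\Delta Y_n\,.
\]
Since $X_{n+1}=Z_n+\Delta Y_n$,
\[
V_{n+1}=h^{(2)}_{n+1}Z_n^2+L_nZ_n+h^{(1)}_{n+1}\Delta Y_n+h^{(2)}_{n+1}(\Delta Y_n)^2\,.
\]
Expanding $Z_n$, and then completing the square with \eqref{eqn:mu} and \eqref{eqn:h}, gives
\begin{align*}
h^{(2)}_{n+1}Z_n^2+\ell_nZ_n+r_n(X_n,\nu_n)\,\dt
&=(h^{(2)}_{n+1}-C_n\dt)\,X_n^2+\ell_nX_n+Q_n\,(2\mu_n\nu_n-\nu_n^2)\,\dt\\
&=V_n+\frac{\gamma_n^2\,\ell_n^2}{4\,Q_n}\,\dt-Q_n\,(\nu_n-\mu_n)^2\,\dt\,.
\end{align*}
Adding the last two displays, we obtain
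\begin{equation}\label{eqn:step}
V_{n+1}-V_n+r_n(X_n,\nu_n)\,\dt=e_n+(L_n-\ell_n)\,Z_n-Q_n\,(\nu_n-\mu_n)^2\,\dt\,,
\end{equation}
where $e_n=h^{(1)}_{n+1}\Delta Y_n+h^{(2)}_{n+1}(\Delta Y_n)^2+\gamma_n^2\ell_n^2\,\dt/(4Q_n)$ depends on $Y$ alone. Every term is integrable by the Cauchy--Schwarz inequality.

We have $\E[L_n\,|\,\mcF_n]=\ell_n$. As $L_n$ depends on $Y$ alone and the uniforms are independent of $Y$, the same holds given $\mcF_n\vee\sigma(u_0,\dots,u_n)$, for which $Z_n$ is measurable. Thus $(L_n-\ell_n)Z_n$ has zero mean given $\mcF^u_k$ whenever $k\le n$. Summing \eqref{eqn:step} and using $V_N=-BX_N^2$ yields
\begin{equation}\label{eqn:squares}
\E[R^\nu_k\,|\,\mcF^u_k]=G_k-\E\Bigl[\,\sum_{n=k}^{N-1}Q_n\,(\nu_n-\mu_n)^2\,\dt\Bigm|\mcF^u_k\Bigr]\,,
\end{equation}
where $G_k=V_k+\E[\sum_{n\ge k}e_n\,|\,\mcF_k]$ is unaffected by the actions from time $k$ on. For standard controls $\mcF^u_k$ may be replaced by $\mcF_k$, so the feedback $\nu_n=\mu_n$ is optimal and $H^{(0)}_k=G_k$.

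For an exploratory control, $\mu_n$ is $\mcF^u_n$-measurable and $\nu_n$ has conditional density $\pi_n$. Adding the entropy to \eqref{eqn:squares} therefore gives
\begin{equation}\label{eqn:split_discrete}
J^\pi_k=G_k-\E\Bigl[\,\sum_{n=k}^{N-1}\mcE_{Q_n}(\pi_n;\mu_n)\,\dt\Bigm|\mcF^u_k\Bigr]\,.
\end{equation}
By Lemma~\ref{lem:static}, this is at most $G_k-\sum_{n\ge k}\alpha_q(Q_n)\,\dt$, with equality if and only if \eqref{eqn:pistar} holds almost surely for all $n\ge k$. Read forward in time, that condition defines exactly one control. Its action is $\mu_n$ plus a variable with density $p_{Q_n}$, so it is admissible by induction on $n$, as is the feedback $\nu_n=\mu_n$. \qed

\subsection{Proof of Proposition~\ref{prop:continuous}}\label{app:continuous}

Let $\pi\in\mcA^r$ and let $m_t=\int\nu\,\pi_t(\nu)\,d\nu$. Then $m\in\mcA$ by Jensen's inequality, and $X^\pi=X^m$. Since $r_s(x,\cdot)$ is quadratic with leading coefficient $-K_s$, its average under $\pi_s$ is $r_s(x,m_s)-K_s\int(\nu-m_s)^2\,\pi_s(\nu)\,d\nu$. Hence, path by path,
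\begin{equation}\label{eqn:split_continuous}
R^\pi_t=R^m_t-\int_t^T\mcE_{K_s}(\pi_s;m_s)\,ds\;\le\;R^m_t-\int_t^T\alpha_q(K_s)\,ds\,,
\end{equation}
by Lemma~\ref{lem:static}, with equality if and only if $\pi_s=p_{K_s}(\cdot-m_s)$ for a.e.\ $s\ge t$. Conversely, for any $m\in\mcA$ this last formula defines a control with mean $m$. It lies in $\mcA^r$ because the variance of $p_{K_s}$ is bounded on $[0,T]$.

Taking conditional expectations in \eqref{eqn:split_continuous} and optimizing over $m$ proves \eqref{eqn:value}. When the value is finite, $\pi$ attains it exactly when $m$ is optimal and \eqref{eqn:split_continuous} is almost surely an equality at $t=0$. This is the second assertion. In the Markov setting an optimal $m$ satisfies $m_t=\mu(t,X^m_t,\widehat A_t)$, and $X^m=X^\pi$ gives \eqref{eqn:pistar_cont}. \qed

\subsection{Derivation of the Standard Feedback \eqref{eqn:feedback}}\label{app:feedback}

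This is the usual martingale optimality argument, and exploration plays no part in it. Let $\nu\in\mcA$ be optimal. Then $H^{(0)}(t,X^\nu_t,\widehat A_t)=\E[R^\nu_t\,|\,\mcF_t]$, since otherwise switching at time $t$ to another control, on the event where that control does better, would improve on $\nu$. Thus
\[
\Lambda_t:=H^{(0)}(t,X^\nu_t,\widehat A_t)+\int_0^tr_s(X^\nu_s,\nu_s)\,ds=\E[R^\nu_0\,|\,\mcF_t]
\]
is a martingale. Write $\mu_t=\mu(t,X^\nu_t,\widehat A_t)$. By It\^o's formula and \eqref{eqn:HJB}, the drift of $\Lambda$ on $[0,T)$ is
\[
-K_t\,\mu_t^2+2\,K_t\,\mu_t\,\nu_t-K_t\,\nu_t^2=-K_t\,(\nu_t-\mu_t)^2\,.
\]
The drift of a martingale vanishes, so $\nu_t=\mu_t$, $dt\otimes d\P$-a.e. Finally, $\partial_{xx}H^{(0)}$ is continuous, so $\mu$ is locally Lipschitz in $x$ for $t<T$. The equation $X_t=Y_t+\int_0^t\gamma_s\,\mu(s,X_s,\widehat A_s)\,ds$ therefore has at most one solution on each path, and the feedback determines $\nu$. \qed

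\end{document}
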